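\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\bSigma}{\bm{\Sigma}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}

\title{A Short Proof that Penalized Quasi-likelihood via Within-cluster
Resampling Has an Oracle Local Maximizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}
Within-cluster resampling protects a marginal regression against informative
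cluster size. Ma, Wang and Jiang (2025) combined it with penalized
quasi-likelihood and stated that, with $n$ clusters and $s_n$ nonzero
coefficients, each resampled fit selects the true model and converges at the
rate $\sqrt{s_n/n}$. We give a short, self-contained proof with two amendments:
the fit is a suitable local maximizer, and the Hessian condition is imposed
within every fixed multiple of $\sqrt{s_n/n}$ of the truth. Counterexamples show
that the statement is false if either amendment is omitted. The proof rests on
one scalar inequality. It retains sub-Gaussian covariates and the original
signal and tuning conditions, but needs only a bounded conditional variance of
the errors and no bound on the concavity of the penalty. For the aggregate of a
fixed number of such fits, we prove the stated selection consistency, show that
the stated rate fails under the stated tuning, and recover that rate by removing
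the shrinkage.

\medskip
\noindent{\bf Keywords:} Folded concave penalty, Informative cluster size,
Maximal inequality, Model selection consistency, Within-cluster resampling

\section{Introduction}\label{sec1}

In many longitudinal studies, the number of measurements on a subject is related
to the outcome. This is called informative cluster size (ICS). It can bias the
generalized estimating equations of \citet{LZ86}, in which large clusters carry
more weight. The within-cluster resampling (WCR) method of \citet{HSW01} keeps
one random observation from each cluster, fits the model to these independent
observations, and combines the fits over repeated draws.

\citet{MWJ25} brought WCR to high dimensions. Their procedure, PQL$_{\rm WCR}$,
maximizes a quasi-likelihood with a folded concave penalty on each resample and
merges the fits by an $L_1$-penalized mean. Their Theorem 1 asserts the oracle
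property for each fit, meaning selection consistency together with the rate
$\sqrt{s_n/n}$. Their Theorem 2 asserts it for the aggregate. The number of
covariates $p_n$ may satisfy $\log p_n=n^\alpha$ for any $0<\alpha<1$.

Results of this type originate with \citet{FL01}. The closest one is due to
\citet{FL11}, on whose conditions those of \citet{MWJ25} are modelled. Their
argument maximizes over the true submodel and then verifies a three-part
criterion for a local maximizer: a score equation, a bound on the inactive
scores, and a second-order condition. The inactive scores are controlled by a
Bernstein inequality for a fixed design. For a random design, this calls for
further bounds on the column norms and on the largest entry. With sub-Gaussian
entries it leaves a term of order $(\log p_n)^{3/2}/n$, which exceeds the
required order $\sqrt{\log(p_n)/n}$ once $\alpha>1/2$. The remaining range can be
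reached by truncation, or by the multiplier inequality of \citet[Theorem
1.9]{M16}, which is proved by symmetrization and chaining. For bounded
covariates, \citet{KP22} obtain the required order from a conditional variance
bound alone. Other work, including \citet{FXZ14} and \citet{LW17}, identifies the
oracle solution among the stationary points under additional conditions on the
design.

In this article, we replace all of the concentration arguments by the inequality
\begin{equation}\label{key}
\exp\Big(uv-\frac{v^2}{2}\Big)\le 1+uv+\frac{v^2}{2}\big(e^{u^2}-1\big),
\qquad u,v\in\mathbb{R},
\end{equation}
where $u$ will be a covariate and $v$ a multiple of the error. Subtracting a
square in the exponent is a device from the theory of self-normalized sums
\citep{dlP99,BT08,D09}. Our observation is that the square can be chosen free of
the covariate. It is then common to all $p_n$ scores, and only its mean has to be
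computed. The deterministic part of our proof uses two comparisons from
\citet{FL01} and \citet{FL11}: of the fit with the truth, and of a nearby point
with its projection onto the true submodel. We claim no novelty for those.

The resulting proof is simpler in three respects. (i) One moment calculation
covers every $n$ and $p_n$, without Bernstein's inequality, truncation,
symmetrization, or bounds on the realized columns of the design. (ii) Local
maximality is checked from its definition, so the score equation and the
second-order condition never arise. (iii) Nothing is quoted beyond elementary
calculus and the inequalities of Jensen and Markov. These comparisons refer to
the published arguments above. The appendix of \citet{MWJ25} was not available to
us, and we use no result of that paper.

The two theorems of \citet{MWJ25} cannot be proved exactly as printed. In the
first, the maximizer has to be local, and the ball in the Hessian condition has
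to be allowed any fixed multiple of its printed radius. Both amendments agree
with the formulation of \citet{FL11}. With them we prove both conclusions, over
the whole stated range of dimension and sparsity. In the second, the selection
claim is true, but the rate claim contradicts the first theorem. We determine the
correct rate.

Section \ref{sec2} recalls the model and the estimators. Section \ref{sec3} gives
the conditions and the theorems, Section \ref{sec4} the counterexamples, and
Section \ref{sec5} some closing comments. The Appendix contains the proofs.

For a vector $\ba$, we write $\|\ba\|_1$, $\|\ba\|_2$ and $\|\ba\|_\infty$ for the
usual norms, $\supp(\ba)=\{d:a_d\ne0\}$ for its support, and $\ba_{\mathcal M}$
for its restriction to an index set $\mathcal M$. The symbol $\partial_d$ stands
for $\partial/\partial\beta_d$, $I(\cdot)$ for an indicator, and
$\lambda_{\min}(\cdot)$ for the smallest eigenvalue.

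\section{Methodology}\label{sec2}

\subsection{Problem formulation}

There are $n$ independent clusters. Cluster $i$ has a possibly random size $M_i$
and consists of the pairs $(\bX_{ij},Y_{ij})\in\mathbb{R}^{p_n}\times\mathbb{R}$,
$j=1,\ldots,M_i$. Given the data, a resample $\bz=(z_1,\ldots,z_n)$ has
independent entries, with $z_i$ uniform on $\{1,\ldots,M_i\}$. We abbreviate
$(\bX_i,Y_i)=(\bX_{iz_i},Y_{iz_i})$ and write $X_{id}$ for the $d$th coordinate of
$\bX_i$. These $n$ pairs are independent. The marginal model is
\begin{equation}\label{model}
E(Y_i\mid\bX_i)=\mu(\bX_i^T\bbeta^*),\qquad
\operatorname{Var}(Y_i\mid\bX_i)=g(\mu(\bX_i^T\bbeta^*)),
\end{equation}
with known functions $\mu$ and $g>0$. The distributions and $\bbeta^*$ may depend
on $n$, and probabilities refer to the data and the resampling jointly.

We state all assumptions for the resampled pairs. Equation (3) of \citet{MWJ25}
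treats the members of a cluster as identically distributed given $M_i$. In that
case $(\bX_i,Y_i)$ has the law of $(\bX_{i1},Y_{i1})$, so their assumptions on
individual observations transfer directly. We place no further restriction on the
dependence within a cluster or on the relation between $M_i$ and the responses.

\subsection{Penalized WCR quasi-likelihood estimation}

For a resample $\bz$ and a penalty $p_{\lambda_n}$, put
\[
\tilde Q_n(\bbeta;\bz)=\frac1n\sum_{i=1}^n
\int_{Y_i}^{\mu(\bX_i^T\bbeta)}\frac{Y_i-t}{g(t)}\,dt,\qquad
\ell(\bbeta;\bz)=\tilde Q_n(\bbeta;\bz)-\sum_{d=1}^{p_n}p_{\lambda_n}(|\beta_d|).
\]
As in \citet{MWJ25}, $\tilde Q_n$ is taken to be twice differentiable in
$\bbeta$. Its gradient at $\bbeta^*$ is
\[
\bU=\frac1n\sum_{i=1}^n\bX_i\varepsilon_i,\qquad
\varepsilon_i=\{Y_i-\mu(\bX_i^T\bbeta^*)\}
\frac{\mu'(\bX_i^T\bbeta^*)}{g(\mu(\bX_i^T\bbeta^*))},
\]
and \eqref{model} gives $E(\varepsilon_i\mid\bX_i)=0$.

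PQL$_{\rm WCR}$ draws $K$ resamples $\bz^{(1)},\ldots,\bz^{(K)}$ and obtains
$\tilde\bbeta^{(k)}$ by maximizing $\ell(\cdot;\bz^{(k)})$. For nonrandom weights
$\lambda_n^{(d)}\ge0$, it then reports
\begin{equation}\label{agg}
\hat\bbeta=\arg\min_{\bbeta}\Big\{\frac1K\sum_{k=1}^K
\|\tilde\bbeta^{(k)}-\bbeta\|_2^2+\sum_{d=1}^{p_n}\lambda_n^{(d)}|\beta_d|\Big\},
\qquad \hat\bS=\supp(\hat\bbeta).
\end{equation}
The plain average of the fits is denoted by
$\bar\bbeta=K^{-1}\sum_{k=1}^K\tilde\bbeta^{(k)}$.

\section{Theoretical properties}\label{sec3}

Let $\bS=\supp(\bbeta^*)$, $s_n=|\bS|\ge1$, $r_n=\sqrt{s_n/n}$ and
$d_n=\min_{d\in\bS}|\beta_d^*|/2$. For $\tau>0$, set
\[
\cN(\tau)=\{\bbeta:\ \bbeta_{\bS^c}=\mathbf 0,\
\|\bbeta-\bbeta^*\|_2\le\tau r_n\}.
\]
Let $\bSigma_1(\bbeta)$ and $\bSigma_{21}(\bbeta)$ be the $(\bS,\bS)$ and
$(\bS^c,\bS)$ blocks of $-\nabla^2\tilde Q_n(\bbeta;\bz)$. (This minus sign and the
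form of $\varepsilon_i$ above correct evident misprints in the original.) We work
under four conditions, in which $c_0,\ldots,c_4$ are positive constants.

\begin{itemize}
\item[(C1)] The penalty $p_{\lambda_n}$ is nondecreasing, concave and continuously
differentiable on $[0,\infty)$, with $p'_{\lambda_n}(0+)=c_0\lambda_n$.

\item[(C2)] For all $i$ and $d$, $E(\varepsilon_i^2\mid\bX_i)\le c_1^2$ and
$E\exp(X_{id}^2/c_2^2)\le2$.

\item[(C3)] For every fixed $\tau>0$, $P\{\cA_n(\tau)\}\to1$, where $\cA_n(\tau)$
is the event that
\[
\lambda_{\min}(\bSigma_1(\bbeta))\ge c_3\quad\text{and}\quad
\|\bSigma_{21}(\bbeta)\ba\|_\infty\le c_4\|\ba\|_2
\]
for all $\bbeta\in\cN(\tau)$ and $\ba\in\mathbb{R}^{s_n}$.

\item[(C4)] $r_n+\sqrt{\log(p_n)/n}=o(\lambda_n)$, $\lambda_n=o(d_n)$ and
$p'_{\lambda_n}(d_n)=O(n^{-1/2})$.
\end{itemize}

Conditions (C1) and (C4) are Conditions (A1) and (A4) of \citet{MWJ25}. They
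accommodate the SCAD penalty of \citet{FL01}, which is used in that paper.

Condition (C2) is weaker than their (A2). The latter bounds
$E(e^{|\varepsilon_i|/c}-1-|\varepsilon_i|/c\mid\bX_i)$ for some $c>0$, and hence
bounds the conditional variance, because $e^t-1-t\ge t^2/2$ for $t\ge0$. It also
makes $\bX_i$ sub-Gaussian in every direction, whereas we use only the coordinate
directions.

Condition (C3) is their (A3), except that (A3) is printed for $\tau=1$ only.
Example \ref{ex2} shows that $\tau=1$ does not suffice. For the linear model the
Hessian does not depend on $\bbeta$, so the two versions coincide. \citet{FL11}
work on the neighborhood $\|\bbeta_{\bS}-\bbeta^*_{\bS}\|_\infty\le d_n$ of the
true submodel, which by (C4) eventually contains each $\cN(\tau)$.

Their Condition (A5), a bound on the local concavity of the penalty, is not
needed.

The first theorem is the oracle property for a single resample.

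\begin{theorem}\label{th1}
Under Conditions {\rm(C1)--(C4)}, for each $k$ there is a random vector
$\tilde\bbeta^{(k)}$ which, with probability tending to one, is a local maximizer
of $\ell(\cdot;\bz^{(k)})$ on $\mathbb{R}^{p_n}$, and which satisfies
\begin{equation}\label{oracle}
\|\tilde\bbeta^{(k)}-\bbeta^*\|_2=O_p(\sqrt{s_n/n}),\qquad
P\{\supp(\tilde\bbeta^{(k)})=\bS\}\to1.
\end{equation}
\end{theorem}

No growth restriction on $p_n$ or $s_n$ is added to the conditions. In particular,
$\log p_n=n^\alpha$ is allowed for every $0<\alpha<1$, with or without ICS.

The second theorem concerns the aggregate. Its error is governed by
\[
b_n=\frac12\Big\{\sum_{d\in\bS}(\lambda_n^{(d)})^2\Big\}^{1/2}.
\]

\begin{theorem}\label{th2}
Let $K$ be fixed, and let $\tilde\bbeta^{(1)},\ldots,\tilde\bbeta^{(K)}$ be any
random vectors satisfying \eqref{oracle}. Assume {\rm(C4)} and
$\max_{d\in\bS}\lambda_n^{(d)}=o(d_n)$. Then:
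\begin{itemize}
\item[\rm(i)] $P(\hat\bS=\bS)\to1$.
\item[\rm(ii)] $\|\hat\bbeta-\bbeta^*\|_2=b_n+O_p(\sqrt{s_n/n})$. Thus
$\|\hat\bbeta-\bbeta^*\|_2=O_p(\sqrt{s_n/n})$ if and only if
$b_n=O(\sqrt{s_n/n})$.
\item[\rm(iii)] The vector $\check\bbeta$ with
$\check\beta_d=\bar\beta_dI(d\in\hat\bS)$ has support $\hat\bS$ and satisfies
$\|\check\bbeta-\bbeta^*\|_2=O_p(\sqrt{s_n/n})$.
\end{itemize}
\end{theorem}

Theorem 2 of \citet{MWJ25} assumes in addition that $r_n=o(\lambda_n^{(d)})$. Part
(i) proves its selection claim without that assumption. The assumption forces
$b_n/r_n\to\infty$, so by part (ii) its rate claim is false. There are two
remedies. One may take $\max_d\lambda_n^{(d)}=O(n^{-1/2})$, which gives
$b_n=O(r_n)$. Alternatively, one may keep the original weights and selected model
and report $\check\bbeta$. Remark \ref{remK} in the Appendix treats a growing $K$.

\section{Counterexamples}\label{sec4}

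This section shows that neither amendment in Theorem \ref{th1} can be omitted. In
both examples $M_i=1$, $g\equiv1$, and $Y_i-\mu(\bX_i^T\bbeta^*)$ is standard
normal and independent of $\bX_i$. Hence
$\tilde Q_n(\bbeta)=-(2n)^{-1}\sum_i\{Y_i-\mu(\bX_i^T\bbeta)\}^2$. We take $n$
large and $p_n=\lceil\exp(n^{1/4})\rceil$, and all covariates not mentioned are
zero. The penalty is SCAD with parameter $a>2$ and $\lambda_n=n^{-1/4}$. It
vanishes at zero and equals $(a+1)\lambda_n^2/2$ on $[a\lambda_n,\infty)$. It is
therefore constant near the nonzero coefficients below, and Conditions (A1), (A2),
(A4) and (A5) of \citet{MWJ25} hold in both examples.

\begin{example}[A global maximizer can be inconsistent]\label{ex1}
Let $\mu(t)=t$, let $X_{i1}$ and $X_{i2}$ be independent standard normal variables,
and put $X_{i3}=X_{i1}+X_{i2}$ and $\bbeta^*=(1,1,0,\ldots,0)^T$. The law of large
numbers gives (C3), and so also (A3).

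All fitted vectors lie in the span of the first two columns of the design, so
$2n\sup_{\bbeta}\{\tilde Q_n(\bbeta)-\tilde Q_n(\bbeta^*)\}$ has a $\chi^2_2$
distribution. Every $\bbeta$ within distance $1/2$ of $\bbeta^*$ has penalty at
least $(a+1)\lambda_n^2$. The vector $\bbeta^\dagger=(0,0,1,0,\ldots,0)^T$ has the
same fitted values as $\bbeta^*$ and penalty $(a+1)\lambda_n^2/2$. Consequently,
\[
\ell(\bbeta^\dagger)-\sup_{\|\bbeta-\bbeta^*\|_2\le1/2}\ell(\bbeta)
\ge\frac{a+1}{2\sqrt n}-O_p(n^{-1}).
\]
With probability tending to one, no global maximizer lies within $1/2$ of
$\bbeta^*$.
\end{example}

\begin{example}[The radius $r_n$ is too small]\label{ex2}
Fix a smooth function $\mu$ with $\mu'>0$ such that, for every integer $m\ge2$,
\[
\mu'=1\ \text{on }[3m-m^{-1/2},\,3m+m^{-1/2}],\qquad
\mu(3m+1)-\mu(3m)\le2m^{-1/2}.
\]
This is possible because the intervals $[3m-1,3m+1]$ are disjoint. Let $X_{i1}=1$
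and $\bbeta^*=(3n,0,\ldots,0)^T$. On $\cN(1)$ we have $\bSigma_1=1$ and
$\bSigma_{21}=\mathbf0$, so (A3) holds with its printed radius.

Let $\bar Y$ be the mean response. The event $\bar Y>\mu(3n)+2n^{-1/2}$ has
probability $P\{N(0,1)>2\}>0.02$. On this event,
\[
\partial_1\ell(\bbeta)=\mu'(\beta_1)\{\bar Y-\mu(\beta_1)\}>0
\quad\text{whenever }|\beta_1-3n|\le1.
\]
So with probability exceeding $0.02$, not even a local maximizer lies within
distance $1$ of $\bbeta^*$.
\end{example}

\section{Discussion}\label{sec5}

Resampling enters the proof only by supplying independent observations with
conditionally centered errors. After that, Theorem \ref{th1} follows from
inequality \eqref{key} and two comparisons of function values. Only two moments of
the response are used, in keeping with the purpose of quasi-likelihood. The theorem
does not say which local maximizer an algorithm will find. Example \ref{ex1} shows
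that the present conditions do not even identify $\bbeta^*$, so such a guarantee
needs further assumptions, as in \citet{FXZ14} and \citet{LW17}.

\section*{Appendix}

\begin{lemma}\label{lem}
Under Condition {\rm(C2)}, for all $n$ and $p_n$,
\[
E\|\bU_{\bS}\|_2\le c_1c_2\,r_n,\qquad
E\|\bU\|_\infty\le2c_1c_2\sqrt{\log(2p_n)/n}.
\]
\end{lemma}

\begin{proof}
After dividing $\varepsilon_i$ by $c_1$ and $\bX_i$ by $c_2$, we may assume
$c_1=c_2=1$. The terms $X_{id}\varepsilon_i$ are centered and independent over $i$,
with variance at most $EX_{id}^2\le E(e^{X_{id}^2}-1)\le1$. Hence
$E\|\bU_{\bS}\|_2^2\le s_n/n$, which gives the first bound.

Next we prove \eqref{key}. Put $w=\min(uv,u^2/2)$. Then $uv-v^2/2\le w$ and
$|w|\le|uv|$, so Taylor's theorem gives
\[
e^{uv-v^2/2}\le e^w\le1+w+\tfrac12w^2e^{\max(w,0)}
\le1+uv+\tfrac12v^2u^2e^{u^2/2}.
\]
Since $u^2\le2\sinh(u^2/2)$, we have $u^2e^{u^2/2}\le e^{u^2}-1$, and \eqref{key}
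follows.

Let $t>0$, and apply \eqref{key} with $u=X_{id}$ and $v=\pm t\varepsilon_i$.
Conditioning on $\bX_i$, we get
\[
E\exp(\pm tX_{id}\varepsilon_i-t^2\varepsilon_i^2/2)
\le1+\tfrac12t^2E(e^{X_{id}^2}-1)\le e^{t^2/2}.
\]
Write $V=\sum_i\varepsilon_i^2$, which does not depend on $d$. By Jensen's
inequality and independence,
\[
\exp\big\{E\big(nt\|\bU\|_\infty-t^2V/2\big)\big\}
\le\sum_{d=1}^{p_n}\sum_{\pm}E\exp(\pm ntU_d-t^2V/2)\le2p_ne^{nt^2/2}.
\]
Because $EV\le n$, this yields $E\|\bU\|_\infty\le\log(2p_n)/(nt)+t$. Take
$t=\sqrt{\log(2p_n)/n}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
We drop $k$ and $\bz^{(k)}$ from the notation and take $n$ large. Let $\tau_n$ be
the largest positive integer $m$ with $m^2r_n\le\lambda_n$ and
$P\{\cA_n(m)^c\}\le1/m$. By (C3) and (C4), each fixed $m$ eventually qualifies, so
$\tau_n\to\infty$. Write $\cN=\cN(\tau_n)$, $\cA=\cA_n(\tau_n)$ and
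$R_n=\tau_nr_n$. Then $P(\cA)\to1$, $R_n=o(\lambda_n)$, and $R_n\le d_n$.

Let $\tilde\bbeta$ maximize $\ell$ over the compact set $\cN$, with ties broken
lexicographically, and put $\delta=\|\tilde\bbeta-\bbeta^*\|_2$. Every
$\bbeta\in\cN$ has $|\beta_d|\ge d_n$ for $d\in\bS$. Hence
$\supp(\tilde\bbeta)=\bS$.

\medskip
\noindent\emph{Step 1: The rate.}
By (C1), $0\le p'_{\lambda_n}\le p'_{\lambda_n}(d_n)$ on $[d_n,\infty)$. So the
total penalties of $\tilde\bbeta$ and $\bbeta^*$ differ by at most
$\sqrt{s_n}\,p'_{\lambda_n}(d_n)\,\delta$. On $\cA$, Taylor's theorem for
$\tilde Q_n$ gives
\[
0\le\ell(\tilde\bbeta)-\ell(\bbeta^*)\le W\delta-\tfrac12c_3\delta^2,
\qquad W=\|\bU_{\bS}\|_2+\sqrt{s_n}\,p'_{\lambda_n}(d_n).
\]
Thus $\delta\le2W/c_3$ on $\cA$. Lemma \ref{lem} and (C4) give $EW=O(r_n)$, and
therefore $\delta=O_p(r_n)=o_p(R_n)$.

\medskip
\noindent\emph{Step 2: Local maximality in $\mathbb{R}^{p_n}$.}
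On $\cA$, the mean value theorem, applied to each $\partial_d\tilde Q_n$ on the
segment from $\bbeta^*$ to $\tilde\bbeta$, gives
\[
\max_{d\notin\bS}|\partial_d\tilde Q_n(\tilde\bbeta)|\le\|\bU\|_\infty+c_4R_n.
\]
The right side is $o_p(\lambda_n)$ by Lemma \ref{lem} and (C4), since
$\log(2p_n)\le s_n+\log p_n$. Put $\gamma=c_0\lambda_n/2$. With probability tending
to one, the inequalities
\begin{equation}\label{open}
\|\bbeta-\bbeta^*\|_2<R_n,\qquad
\max_{d\notin\bS}|\partial_d\tilde Q_n(\bbeta)|<\gamma
\end{equation}
therefore hold at $\bbeta=\tilde\bbeta$. Fix such an outcome. By continuity,
\eqref{open} holds throughout a Euclidean ball $\cB\subset\mathbb{R}^{p_n}$
centered at $\tilde\bbeta$. As $p'_{\lambda_n}(0+)=2\gamma$, we can shrink $\cB$ so
that $p_{\lambda_n}(|\beta_d|)-p_{\lambda_n}(0)\ge\gamma|\beta_d|$ for all
$\bbeta\in\cB$ and $d\notin\bS$.

Given $\bbeta\in\cB$, let $\bbeta^\circ$ be obtained by setting its coordinates
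outside $\bS$ to zero. This does not increase the distance to $\tilde\bbeta$, so
$\bbeta^\circ\in\cB$, and then $\bbeta^\circ\in\cN$ by \eqref{open}. The mean value
theorem on $\cB$ gives
\[
\tilde Q_n(\bbeta)-\tilde Q_n(\bbeta^\circ)\le\gamma\|\bbeta_{\bS^c}\|_1
\le\sum_{d\notin\bS}\{p_{\lambda_n}(|\beta_d|)-p_{\lambda_n}(0)\}.
\]
Together with the definition of $\tilde\bbeta$, this shows that
\begin{equation}\label{final}
\ell(\bbeta)\le\ell(\bbeta^\circ)\le\ell(\tilde\bbeta)
\quad\text{for all }\bbeta\in\cB.
\end{equation}
Hence $\tilde\bbeta$ is a local maximizer of $\ell$ on $\mathbb{R}^{p_n}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Up to a constant, the criterion in \eqref{agg} equals
$\sum_d\{(\bar\beta_d-\beta_d)^2+\lambda_n^{(d)}|\beta_d|\}$. Minimizing each term
gives the soft-thresholding rule of \citet{DJ94},
\[
\hat\beta_d=\sgn(\bar\beta_d)\max\{|\bar\beta_d|-\lambda_n^{(d)}/2,\,0\}.
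\]
In particular $\bar\beta_d\ne0$ for $d\in\hat\bS$, so
$\supp(\check\bbeta)=\hat\bS$. Since $K$ is fixed, \eqref{oracle} implies
\begin{equation}\label{avg}
\|\bar\bbeta-\bbeta^*\|_2=O_p(r_n),\qquad
P(\bar\bbeta_{\bS^c}=\mathbf0)\to1.
\end{equation}
By (C4), $r_n=o(d_n)$. So, with probability tending to one, $\bar\beta_d=0$ for all
$d\notin\bS$ and $|\bar\beta_d|\ge d_n>\lambda_n^{(d)}/2$ for all $d\in\bS$. On
this event,
\[
\hat\bS=\bS,\qquad\|\hat\bbeta-\bar\bbeta\|_2=b_n,\qquad\check\bbeta=\bar\bbeta.
\]
With \eqref{avg} and the triangle inequality, these three identities give (i), (ii)
and (iii), respectively.
\end{proof}

The following two remarks are not needed for the theorems.

\begin{remark}[A growing number of resamples]\label{remK}
The vectors constructed in the proof of Theorem \ref{th1} always lie in $\cN$, and
they satisfy $E\delta\le2EW/c_3+R_nP(\cA^c)=O(r_n)$ with the same bound for every
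$k$. For these vectors, \eqref{avg} and hence the conclusions of Theorem \ref{th2}
hold for every sequence $K=K_n$. When $K_n$ is unbounded, however, we only obtain
that a fraction $1-o_p(1)$ of them are local maximizers on $\mathbb{R}^{p_n}$.
\end{remark}

\begin{remark}[The role of (A5)]
If (A5) is imposed on every $\cN(\tau)$, the local maximizer can be taken to be
strict. That condition says that the difference quotients of $p'_{\lambda_n}$ are
locally at least $-o(1)$ near the points $|\beta_d|$, uniformly over $d\in\bS$ and
$\bbeta\in\cN(\tau)$. We may then add to the definition of $\tau_n$ the requirement
that $p'_{\lambda_n}(t)+c_3t/2$ be nondecreasing on each interval
$[|\beta_d^*|-mr_n,|\beta_d^*|+mr_n]$, $d\in\bS$. On $\cA$, this makes $\ell$
strictly concave on $\cN$, so the second inequality in \eqref{final} is strict
unless $\bbeta^\circ=\tilde\bbeta$. By \eqref{open}, the first is strict unless
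$\bbeta=\bbeta^\circ$.
\end{remark}

\begin{thebibliography}{99}

\bibitem[Bercu and Touati(2008)]{BT08}
Bercu, B. and Touati, A. (2008). Exponential inequalities for self-normalized
martingales with applications. \emph{Annals of Applied Probability} 18, 1848--1869.

\bibitem[de la Pe\~na(1999)]{dlP99}
de la Pe\~na, V. H. (1999). A general class of exponential inequalities for
martingales and ratios. \emph{Annals of Probability} 27, 537--564.

\bibitem[Delyon(2009)]{D09}
Delyon, B. (2009). Exponential inequalities for sums of weakly dependent variables.
\emph{Electronic Journal of Probability} 14, 752--779.

\bibitem[Donoho and Johnstone(1994)]{DJ94}
Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet
shrinkage. \emph{Biometrika} 81, 425--455.

\bibitem[Fan and Li(2001)]{FL01}
Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood
and its oracle properties. \emph{Journal of the American Statistical Association}
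96, 1348--1360.

\bibitem[Fan and Lv(2011)]{FL11}
Fan, J. and Lv, J. (2011). Nonconcave penalized likelihood with NP-dimensionality.
\emph{IEEE Transactions on Information Theory} 57, 5467--5484. arXiv:0910.1119.

\bibitem[Fan et al.(2014)]{FXZ14}
Fan, J., Xue, L. and Zou, H. (2014). Strong oracle optimality of folded concave
penalized estimation. \emph{Annals of Statistics} 42, 819--849.

\bibitem[Hoffman et al.(2001)]{HSW01}
Hoffman, E. B., Sen, P. K. and Weinberg, C. R. (2001). Within-cluster resampling.
\emph{Biometrika} 88, 1121--1134.

\bibitem[Kuchibhotla and Patra(2022)]{KP22}
Kuchibhotla, A. K. and Patra, R. K. (2022). On least squares estimation under
heteroscedastic and heavy-tailed errors. \emph{Annals of Statistics} 50, 277--302.
arXiv:1909.02088.

\bibitem[Liang and Zeger(1986)]{LZ86}
Liang, K.-Y. and Zeger, S. L. (1986). Longitudinal data analysis using generalized
linear models. \emph{Biometrika} 73, 13--22.

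\bibitem[Loh and Wainwright(2017)]{LW17}
Loh, P.-L. and Wainwright, M. J. (2017). Support recovery without incoherence: a
case for nonconvex regularization. \emph{Annals of Statistics} 45, 2455--2482.

\bibitem[Ma et al.(2025)]{MWJ25}
Ma, Y., Wang, H. and Jiang, X. (2025). Penalized quasi-likelihood for
high-dimensional longitudinal data via within-cluster resampling. arXiv:2501.01021.

\bibitem[Mendelson(2016)]{M16}
Mendelson, S. (2016). Upper bounds on product and multiplier empirical processes.
\emph{Stochastic Processes and their Applications} 126, 3652--3680.
arXiv:1410.8003.

\end{thebibliography}

\end{document}
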